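\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{{\mathsf T}}
\newcommand{\one}{\bm 1}
\newcommand{\vp}{\bm p}
\newcommand{\cE}{\mathcal E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}
\allowdisplaybreaks

\title{An Approximation Threshold for Nearly Orthogonal\\ Non-negative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
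\maketitle

\begin{abstract}
In orthogonal non-negative matrix factorization (ONMF), a non-negative matrix $M$ is approximated by a product $AW$ of non-negative matrices with inner dimension $k$, where $A$ has orthogonal columns and $W$ has orthogonal rows. Charikar and Hu gave a constant-factor approximation for the squared Frobenius error. They asked what happens when orthogonality is relaxed to a lower bound $\theta<\pi/2$ on the angles. We show that for every such $\theta$, no finite approximation ratio is possible unless $\mathrm P=\mathrm{NP}$. Once additive error is allowed, the problem has a threshold at $\cos\theta=k^{-2/3}$. If $\cos\theta=k^{-\gamma}$ for a fixed $0<\gamma<2/3$, then, assuming the Unique Games Conjecture, for every $C$ there is a $\delta>0$ such that error $C\cdot\OPT+\delta\|M\|_F^2$ is NP-hard to achieve. If $\cos\theta=o(k^{-2/3})$, a randomized polynomial-time algorithm satisfies the angle constraints exactly and has expected error $O(\OPT)+o(1)\|M\|_F^2$. The threshold comes from a matrix with two very different exact factorizations at $\cos\theta=(1+o(1))k^{-2/3}$. We show unconditionally that no such example exists when $\cos\theta=o(k^{-2/3})$.
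\end{abstract}

\section{Introduction}

Non-negative matrix factorization (NMF) explains a data matrix $M\in\R_{\ge0}^{m\times n}$ as a sum of $k$ non-negative rank-one parts. Equivalently, it seeks $A\in\R_{\ge0}^{m\times k}$ and $W\in\R_{\ge0}^{k\times n}$ with $M\approx AW$. Even deciding whether the error can be zero is NP-hard \citep{vavasis}. Orthogonal NMF (ONMF) requires in addition that the columns of $A$ be orthogonal and that the rows of $W$ be orthogonal. Under this requirement, \citet{ch} approximate the minimum of $\|M-AW\|_F^2$ within a constant factor for every $k$.

Orthogonal non-negative vectors have disjoint supports, so ONMF forbids two parts from sharing even one row or column. Charikar and Hu therefore proposed, as an open question, to require only that the angles be at least some $\theta<\pi/2$. Write $\mu=\cos\theta$. Call non-negative vectors $x_1,\dots,x_k$ \emph{$\mu$-incoherent} if $\ip{x_i,x_j}\le\mu\|x_i\|\|x_j\|$ for all $i\ne j$. A \emph{$\mu$-factorization} is a non-negative pair $(A,W)$ of inner dimension $k$ in which the columns of $A$ are $\mu$-incoherent and so are the rows of $W$. Let $\OPT_\mu$ be the least value of the \emph{error} $\|M-AW\|_F^2$ over all $\mu$-factorizations. The case $\mu=0$ is ONMF and the case $\mu=1$ is NMF. In this work we determine how far the tractability of the first case extends toward the second.

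\paragraph{Our Results}
A purely multiplicative guarantee does not extend at all. For every $\mu>0$, it is NP-hard to decide whether $\OPT_\mu=0$ (Theorem~\ref{thm:exact}). The gap in this reduction shrinks with $\mu$, so it leaves room for guarantees of the form
\begin{equation}\label{eq:goal}
\|M-AW\|_F^2\le C\cdot\OPT_\mu+\delta\|M\|_F^2
\end{equation}
with $C$ constant and $\delta$ small. Our main results locate the point at which such guarantees stop.
\begin{itemize}
\item Let $\mu=k^{-\gamma}$ for a fixed $0<\gamma<2/3$. Assuming the Unique Games Conjecture (UGC), for every $C$ there is a constant $\delta>0$ for which \eqref{eq:goal} is NP-hard to achieve (Theorem~\ref{thm:hard}). This holds even if the output may ignore the angle constraint on $W$ and relax the one on $A$ from $\mu$ to a small constant times $\sqrt\mu$.
\item For every $\mu$, a randomized polynomial-time algorithm returns a $\mu$-factorization that satisfies \eqref{eq:goal} in expectation with $C=O(1)$ and $\delta=O(k\mu^2+k^2\mu^3)$ (Theorem~\ref{thm:alg}). Here $\delta\to0$ whenever $\mu=o(k^{-2/3})$, so the exponent in the lower bound is optimal.
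\end{itemize}
Neither result assumes anything about how $M$ was generated.

\paragraph{Two Factorizations of One Matrix}
The exponent $2/3$ has a geometric source. Join two $2\times2$ matrices over $\F_q$ when their difference has rank one. The edges of this graph can be partitioned into $k=q^2(q+1)$ cliques in two ways, by fixing either a combination of the columns or a combination of the rows. Each partition gives an exact $\mu$-factorization of the same matrix, with $\mu=q^{-2}=(1+o(1))k^{-2/3}$. Every vector of the first factorization is almost orthogonal to every vector of the second. In contrast, when $\mu=o(k^{-2/3})$, any two exact $\mu$-factorizations of a matrix nearly coincide (Corollary~\ref{cor:unique}). Both statements are unconditional.

\paragraph{Connection to Min UnCut}
Our lower bound treats the choice between these two factorizations as a Boolean variable. It is a reduction from Min UnCut, the problem of bipartitioning a graph so as to minimize the number of uncut edges. Without assuming the UGC, it shows that achieving \eqref{eq:goal} with $\delta=k^{-\beta}$, for any fixed $C$, $\beta>0$ and $0<\gamma<2/3$, would give a constant-factor approximation for Min UnCut. A recent preprint \citep{openai} announces that every such approximation is NP-hard. Given that result, this version of our lower bound needs only $\mathrm P\ne\mathrm{NP}$.

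\paragraph{Open Questions}
We do not settle the boundary case $\mu=\Theta(k^{-2/3})$. The hard instances in Theorem~\ref{thm:hard} have $\OPT_\mu>0$, and the soundness argument uses an angle constraint on the output. The threshold could be different for exactly factorizable inputs, or for algorithms that may return an arbitrary NMF. It could also be different when only one factor of the optimum is constrained.

\paragraph{Related Work}
ONMF was introduced by \citet{ding}, and \citet{asteris} gave an additive approximation scheme for constant $k$. The closest work to ours is that of \citet{ch}, whose algorithm we call as a subroutine. We know of no earlier worst-case results for the angle-constrained problem.

For unconstrained NMF, \citet{shitov} gave a short proof of NP-hardness, and \citet{vandaele} recently proved that minimizing the Frobenius error is hard already for $k=2$. Biclique problems, from which Theorem~\ref{thm:exact} starts, were used by \citet{gillis} for a variant with signed input. Polynomial-time algorithms are known under separability \citep{agkm}, under subset-separability \citep{gezou}, and under generative models with a good initialization \citep{llr}. Conditions for exact uniqueness include those of \citet{donoho} and \citet{fu}. Pairwise incoherence is a standard hypothesis in dictionary learning. There, \citet{agm} recover overlapping clusters by testing triples of samples, assuming random coefficients. Our algorithm also relies on triples, but in a worst-case setting.

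The graph above is the bilinear forms graph, and its two families of maximal cliques are classical \citep[Section~9.5]{bcn}. The same two kinds of dense subsets of the Grassmann graph are central to the proof of the 2-to-2 games theorem \citep{kms}. Averaging over spectral cutoffs, as we do in Section~\ref{sec:alg}, is a device going back to \citet{connes}.

\section{Preliminaries}

From now on $\|\cdot\|$ denotes the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. We write $\|\cdot\|_{S_p}$ for the Schatten $p$-norm and $x_+$ for $\max\{x,0\}$. Constants in $O(\cdot)$ are absolute. The \emph{normal form} of a non-negative factorization is $AW=\sum_{j=1}^ks_ja_jw_j^\T$, where for each $j$ either $s_j>0$ and $a_j,w_j$ are non-negative unit vectors, or all three are zero. Distinct terms have non-negative inner products, so $\sum_js_j^2\le\|AW\|^2$. In particular, $\OPT_\mu$ is attained by compactness.

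We use the following known results.

\begin{fact}[\citealp{ch}]\label{fact:ch}
A $0$-factorization with error $O(\OPT_0)$ can be computed in polynomial time.
\end{fact}

\begin{fact}[\citealp{kkmo,moo}]\label{fact:ugc}
Assume the UGC \citep{khot}. For every $K$ there is an $\varepsilon>0$ such that it is NP-hard to distinguish multigraphs with a bipartition leaving at most an $\varepsilon$ fraction of the edges uncut from those in which every bipartition leaves more than a $K\varepsilon$ fraction uncut.
\end{fact}

For a 2-CNF formula, let $\val$ be the least number of clauses violated by an assignment.

\begin{fact}[after \citealp{py}]\label{fact:degree}
There is an absolute constant $D$ with the following property. A multigraph with $e$ edges can be converted in polynomial time into a 2-CNF formula on $2e$ variables whose $\val$ is the Min UnCut optimum. Every clause has two distinct variables, and every variable is in at most $D$ clauses. Any assignment can be converted efficiently into a bipartition of no greater cost.
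\end{fact}

Indeed, create a variable for each endpoint of each edge and require the two variables of an edge to differ. Require the variables at each vertex to be equal along a bounded-degree graph of edge expansion at least $1$. Each requirement is a pair of clauses. Moving all variables at a vertex to their majority value never increases the cost.

\section{Multiplicative Error}

We first show that some additive error is unavoidable, however close $\theta$ is to $\pi/2$. The idea is to make the factors triangular, because a diagonal scaling brings a unit triangular matrix as close to the identity as we wish.

\begin{theorem}\label{thm:exact}
Let $\mu\in(0,1]$ be fixed, or be a rational number given in the input. It is NP-hard to distinguish matrices with an exact $\mu$-factorization of inner dimension $k$ from matrices with no exact non-negative factorization of inner dimension $k$. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\OPT_\mu$ within any finite factor.
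\end{theorem}

\begin{proof}
We may assume $\mu$ is rational. Given $R\in\{0,1\}^{n\times n}$ and $1\le t\le n$, it is NP-hard to decide whether $R$ has a $t\times t$ all-ones submatrix \citep[Problem GT24]{gj}. Let $k=2n+1$ and
\[
M=\begin{pmatrix}I&\one&R&R\one\\0&1&\one^\T&n-t\\0&0&I&\one\\\one^\T&n-t&0&t^2\end{pmatrix}.
\]
If $x,y\in\{0,1\}^n$ indicate the rows and columns of such a submatrix, then $M=AW$ with
\[
A=\begin{pmatrix}I&x&R-xy^\T\\0&1&(\one-y)^\T\\0&0&I\\\one^\T&0&0\end{pmatrix},\qquad
W=\begin{pmatrix}I&\one-x&0&tx\\0&1&y^\T&0\\0&0&I&\one\end{pmatrix}.
\]

Conversely, let $M=AW$ be any non-negative factorization of inner dimension $k$. Let $M_0=A_0W_0$ be the top-left $k\times k$ block. Since $A_0$ is invertible, we can permute the inner indices to make its diagonal positive. Then the support of $W_0$ lies in that of $M_0$. So $W_0$ is triangular and invertible, and its diagonal is positive. It follows that the support of $A_0$ also lies in that of $M_0$. After rescaling, both diagonals are all ones.

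Let $x$ be block $(1,2)$ of $A_0$ and let $y^\T$ be block $(2,3)$ of $W_0$. Then block $(1,2)$ of $W_0$ is $\one-x$ and block $(2,3)$ of $A_0$ is $(\one-y)^\T$. Thus $x,y\in[0,1]^n$, and $xy^\T\le R$ entrywise. The last row of $M$ forces the last row of $A$ to begin with $\one^\T$, and then gives $n-t\ge\one^\T(\one-x)$. Likewise the last column gives $n-t\ge(\one-y)^\T\one$. So $x$ and $y$ each have at least $t$ non-zero entries, and their supports span an all-ones submatrix of $R$.

Finally, let $\varepsilon=\mu/(3n)$ and $S=\diag(\varepsilon^2I,\varepsilon,I)$. The reduction outputs $\diag(S,\varepsilon^3)\,M\,\diag(S^{-1},\varepsilon)$. This scaling does not affect the existence of a non-negative factorization. In the yes case we use the factors $\diag(S,\varepsilon^3)AS^{-1}$ and $SW\diag(S^{-1},\varepsilon)$. Both have ones on the diagonal and entries at most $\varepsilon$ elsewhere. Their columns and rows, respectively, have norms at least $1$ and pairwise inner products at most $2\varepsilon+2n\varepsilon^2\le\mu$.
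\end{proof}

\section{Hardness Above the Threshold}

\subsection{Intuition}
We give each variable of a 2-CNF formula its own copy of the matrix with two factorizations. The inner dimension pays for only one factorization per copy. The copies use separate columns but share rows. We align the shared rows so that a satisfied clause creates inner products of at most $q^{-2}$, while a violated clause creates inner products of order $q^{-1}$. The main work is to show that nothing else is useful: almost every term of a good factorization is close to a clique, the two kinds of cliques cannot be mixed, and small perturbations cannot remove the large inner products.

\subsection{Construction}\label{sec:construction}
Fix a formula as in Fact~\ref{fact:degree} with $N$ variables. Let $\Delta=2D$, let $q$ be a sufficiently large power of $2$, and put
\[
k_0=q^2(q+1),\qquad k=Nk_0 .
\]

\subsubsection*{Step 1: Variables}
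Let $\mathcal X=\F_q^{2\times2}$. Choose one non-zero vector on each of the $q+1$ lines through the origin of $\F_q^2$, including $e_1$, and call these vectors \emph{directions}. For a direction $v$ and $y\in\F_q^2$, the sets
\[
\{X:Xv=y\}\qquad\text{and}\qquad\{X:v^\T X=y^\T\}
\]
are \emph{planes} of type $1$ and type $0$, respectively. There are $k_0$ planes of each type, each of size $q^2$. Two distinct planes of the same type are disjoint if they have the same direction, and share exactly one element otherwise. Planes of opposite types share $0$ or $q$ elements.

For a plane $p$, let $\vp=\one_p/q\in\R^{\mathcal X}$, which is a unit vector. Define $G(X,Y)$ to be $(q+1)/q^2$, $1/q^2$ or $0$ according to whether $\rank(X-Y)$ is $0$, $1$ or $2$. Counting the planes through $X$ and $Y$ gives
\begin{equation}\label{eq:two}
G=\sum_{p\text{ of type }0}\vp\vp^\T=\sum_{p\text{ of type }1}\vp\vp^\T .
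\end{equation}
Both sums are $q^{-2}$-factorizations of inner dimension $k_0$.

Let $\chi_Y(X)=(-1)^{\mathrm{Tr}(\sum_{ij}Y_{ij}X_{ij})}$, where $\mathrm{Tr}:\F_q\to\F_2$ is the trace. The type-$1$ terms of direction $v$ sum to the orthogonal projection onto the functions of $Xv$. These functions are spanned by the $\chi_{uv^\T}$ with $u\in\F_q^2$. So $\chi_Y$ is an eigenvector of $G$ with eigenvalue $q+1$, $1$ or $0$ when $Y$ has rank $0$, $1$ or $2$. There are $(q+1)(q^2-1)$ matrices of rank one, which gives $\|G\|^2=k_0(1+1/q)$.

\subsubsection*{Step 2: Clauses}
Let $\tau_1(X)\in\F_q^2$ be the first row of $X$ and let $\tau_0(X)\in\F_q^2$ be its first column. The fibers of $\tau_b$ are the planes of type $1-b$ and direction $e_1$. For a clause that forbids $(x,x')=(b,b')$, create a block of $q^6$ rows indexed by
\[
\{(X,X')\in\mathcal X^2:\tau_b(X)=\tau_{b'}(X')\}.
\]
The row $(X,X')$ \emph{belongs} to $x$ with label $X$, and to $x'$ with label $X'$. Each label occurs $q^2$ times on each side.

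Next give each variable \emph{private} blocks of $q^6$ rows, again with each label occurring $q^2$ times, until it has exactly $\Delta$ blocks. At least half of its blocks are private.

\subsubsection*{Step 3: Assemble the Matrix}
For $f\in\R^{\mathcal X}$, let $E_xf$ be the vector indexed by rows that equals $f(X)/(q\sqrt\Delta)$ on each row belonging to $x$ with label $X$, and is zero elsewhere. Each $E_x$ is an isometry. The instance is
\[
M=[\,E_1G,\ \dots,\ E_NG\,].
\]
It is a scalar multiple of an integer matrix, its columns are indexed by pairs $(x,X)$, and $\|M\|^2=k(1+1/q)$.

\subsection{Analysis}

\begin{theorem}\label{thm:hard}
Fix $0<\gamma<2/3$ and $C\ge1$, and let $\mu=k^{-\gamma}$.
\begin{enumerate}
\item[(a)] Assuming the UGC, there is a $\delta>0$ such that it is NP-hard to find a $\mu$-factorization with error at most $C\cdot\OPT_\mu+\delta\|M\|^2$.
\item[(b)] If, for some $\beta>0$, a polynomial-time algorithm always finds a $\mu$-factorization with error at most $C\cdot\OPT_\mu+k^{-\beta}\|M\|^2$, then Min UnCut has a polynomial-time constant-factor approximation.
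\end{enumerate}
There is an absolute constant $c>0$ such that both statements remain true when the output may be any non-negative pair of inner dimension $k$ in which the columns of $A$ are $c\sqrt\mu$-incoherent.
\end{theorem}

The theorem follows from two lemmas about the construction. The second is proved in Appendix~\ref{app:sound}.

\begin{lemma}\label{lm:complete}
If $\mu\ge q^{-2}$, then $\OPT_\mu\le(\val/N+1/q)\|M\|^2$.
\end{lemma}

\begin{proof}
Take an optimal assignment $\sigma$ and discard one variable from each violated clause. For each remaining variable $x$, use the planes $p$ of type $\sigma(x)$ whose direction is not $e_1$. Each gives a column $E_x\vp$ of $A$, and a row of $W$ equal to $\vp^\T$ on the columns of $x$ and zero elsewhere. A discarded variable contributes error $\|G\|^2$. Any other variable contributes $q^2\le\|G\|^2/q$, because the omitted terms form a projection of rank $q^2$.

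The rows of $W$ are $q^{-2}$-incoherent, and so are the columns of $A$ that come from a single variable. Now consider planes $p,p'$ used at $x\ne x'$, and a clause forbidding $(x,x')=(b,b')$. The clause is satisfied, so we may assume that $p$ has type $1-b$. Then $p$ meets every fiber of $\tau_b$ exactly once. The block of this clause therefore has exactly $q^2$ rows $(X,X')\in p\times p'$, and it contributes $q^2/(\Delta q^4)$ to $\ip{E_x\vp,E_{x'}\vp'}$. There are fewer than $\Delta$ such blocks.
\end{proof}

\begin{lemma}\label{lm:sound}
There are absolute constants $q_0,C_0$ such that the following holds for $q\ge q_0$ and $\varepsilon\ge1/q$. Let $(A,W)$ be a non-negative pair of inner dimension $k$ with $\|M-AW\|^2\le\varepsilon k$, and suppose the columns of $A$ are $\frac1{3\Delta q}$-incoherent. Then from $A$ we can compute in polynomial time an assignment violating at most $C_0\varepsilon N$ clauses.
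\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $q$ be the least power of $2$ with $q^2\ge(Nq^2(q+1))^\gamma$. Since $\gamma<2/3$, it exists, and
\[
N^{\gamma/(2-3\gamma)}\le q\le2(2N)^{\gamma/(2-3\gamma)} .
\]
So the construction has polynomial size, and $q$ grows polynomially with $N$. Minimality of $q$ gives $q^{-2}\le\mu\le4q^{-2}$. With $c=1/(6\Delta)$ and $N$ large, we have $\mu\le c\sqrt\mu\le1/(3\Delta q)$. Hence Lemma~\ref{lm:sound} applies to both kinds of output.

Suppose that $\val\le\varepsilon N$, that $1/q\le\varepsilon$, and that we are given an output with error at most $C\cdot\OPT_\mu+\varepsilon\|M\|^2$. By Lemma~\ref{lm:complete}, this error is at most $(2C+1)\varepsilon\|M\|^2\le6C\varepsilon k$. Lemma~\ref{lm:sound} then gives an assignment violating at most $6C_0C\varepsilon N$ clauses.

For (a), apply Facts~\ref{fact:ugc} and~\ref{fact:degree} with $K=6C_0C$. They give a constant $\varepsilon>0$ for which it is NP-hard to distinguish $\val\le\varepsilon N$ from $\val>K\varepsilon N$. Taking disjoint copies of the formula makes $q$ large enough. The previous paragraph distinguishes the two cases when $\delta=\varepsilon$.

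For (b), bipartite graphs can be handled directly. For any other graph, Fact~\ref{fact:degree} gives a formula on $N_0$ variables with $\val\ge1$. Take polynomially many disjoint copies, so that $q\ge q_0$ and both $1/q$ and $k^{-\beta}$ are at most $1/N_0$. The argument above applies with $\varepsilon=\val/N\ge1/N_0$. The best copy in the resulting assignment is a $6C_0C$-approximation.
\end{proof}

By Markov's inequality, the same reductions apply to randomized algorithms whose guarantee holds in expectation, with randomized polynomial time in the conclusions.

\section{An Algorithm Below the Threshold}\label{sec:alg}

We now show that the exponent in Theorem~\ref{thm:hard} cannot be improved. Throughout this section,
\[
\eta=k\mu^2+k^2\mu^3 .
\]
We use real arithmetic and treat eigendecompositions and explicit convex programs as polynomial-time primitives. An additive error of $\eta$ in any of the convex objectives is harmless.

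\subsection{Intuition}
Suppose we knew $P=\sum_jv_jv_j^\T$ for $\mu$-incoherent unit vectors $v_1,\dots,v_k$. View $P$ as a weighted graph in which each $v_j$ spans a clique. The triangles inside the individual cliques have total weight $k$. All triangles together have weight $\tr P^3\le k(1+3\eta)$. So when $\eta$ is small, almost every triangle lies in a single clique, and
\[
\sqrt{P_{rr'}P_{r'r''}P_{r''r}}\approx\sum_jv_j(r)v_j(r')v_j(r'').
\]
This is what fails in \eqref{eq:two}, where each type of plane accounts for about half of the triangles.

The cliques may overlap heavily in vertices, but they barely overlap in edges. Indexing by pairs therefore turns their recovery into an instance of ONMF. The remaining tasks are to handle noise and unequal weights, and to restore the angle constraints exactly.

\subsection{Algorithm}\label{sec:steps}
If $\mu=0$ we use Fact~\ref{fact:ch}, and if $\eta>1$ or $M=0$ we output zero. Otherwise scale so that $\|M\|=1$, and let $d=m+n$.

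\subsubsection*{Step 1: Non-negative Spectral Cutoffs}
Let $H=\left(\begin{smallmatrix}0&M\\M^\T&0\end{smallmatrix}\right)$, and define
\[
f(x)=\min\{1,(2x-1)_+\},\qquad\Psi(X)=\|X\|^2+\|X\|_{S_3}^3 .
\]
The \emph{scales} are $t=1,\frac12,\dots,2^{-L}$, where $L=\lceil\log_2(1/\mu)\rceil$. For each scale, let $P_t$ minimize the convex function $\Psi(P-f(H/t))$ over symmetric, entrywise non-negative $d\times d$ matrices $P$. Here $f$ is applied to the eigenvalues of $H/t$.

\subsubsection*{Step 2: Triangles}
Form the tensors
\[
T_t(r,r',r'')=\sqrt{P_t(r,r')P_t(r',r'')P_t(r'',r)},\qquad T=\Big(\sum_tt^2T_t^2\Big)^{1/2},
\]
where the second formula is entrywise. Let $\Lambda(x)=\vect(xx^\T)/\|x\|$, with $\Lambda(0)=0$. Let $Y$ be the $d^2\times d^2$ matrix whose column $(r',r'')$ is $\Lambda(T(\cdot,r',r''))$.

Apply Fact~\ref{fact:ch} to $Y$ with inner dimension $k$, obtaining rank-one terms $\hat Y_1,\dots,\hat Y_k$. View $\hat Y_j$ as a tensor with four indices, and define $x_j\in\R^d$ by $x_j(r)=\|\hat Y_j(r,\cdot,\cdot,\cdot)\|$.

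\subsubsection*{Step 3: Restore the Angles}
Let $h_j=\|x_j\|$. Let $b_j$ be the normalization of the first $m$ coordinates of $x_j$, or any non-negative unit vector if these coordinates vanish. Apply the following lemma, proved in Appendix~\ref{app:repair}, to obtain $\hat a_1,\dots,\hat a_k$. Obtain $\hat w_1,\dots,\hat w_k$ from the last $n$ coordinates in the same way.

\begin{lemma}\label{lm:repair}
Given non-negative unit vectors $b_1,\dots,b_k$ and weights $h_1,\dots,h_k$, a randomized polynomial-time algorithm finds $\mu$-incoherent vectors $\hat a_1,\dots,\hat a_k$, each of norm $0$ or $1$, with the following property. For all $\mu$-incoherent $a_1,\dots,a_k$, each of norm $0$ or $1$,
\[
\E\sum_jh_j^2\|\hat a_j-b_j\|^2=O\Big(\sum_jh_j^2\big(\|a_j-b_j\|^2+k\mu^2\big)\Big).
\]
\end{lemma}

Output $\sum_j\hat s_j\hat a_j\hat w_j^\T$, with the $\hat s_j\ge0$ chosen by least squares to fit $M$.

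\subsection{Analysis}

\begin{theorem}\label{thm:alg}
The algorithm in Section~\ref{sec:steps} runs in polynomial time and always returns a $\mu$-factorization. Its expected error is $O\big(\OPT_\mu+(k\mu^2+k^2\mu^3)\|M\|^2\big)$.
\end{theorem}

Fix an optimal solution $M^*=\sum_js_ja_jw_j^\T$ in normal form, and let $\cE=\OPT_\mu+\eta\le2$. Optimality under rescaling gives $\|M^*\|\le1$, so $\sum_js_j^2\le1$. Put
\[
v_j=(a_j,w_j)/\sqrt2,\qquad g_j^2=\sum_tt^2f(s_j/t)^3 .
\]
The $v_j$ are $\mu$-incoherent. Only scales $t<2s_j$ contribute to $g_j$, and if $s_j\ge2^{-L}$ then some scale lies in $(s_j/2,s_j]$. Thus
\begin{equation}\label{eq:g}
g_j^2\le6s_j^2,\qquad s_j^2\le4g_j^2+\mu^2 .
\end{equation}

Assign each pair $(r,r')$ to the least $j$ maximizing $v_j(r)v_j(r')$. Let $z_j$ be the symmetric matrix that equals $v_jv_j^\T$ on the pairs assigned to $j$ and is zero elsewhere. The $z_j$ have disjoint supports. On a pair not assigned to $j$, the entry of $v_jv_j^\T$ is at most that of some other $v_iv_i^\T$. Hence
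\begin{equation}\label{eq:z}
\|v_jv_j^\T-z_j\|^2\le\sum_{i\ne j}\ip{v_i,v_j}^2\le\eta .
\end{equation}

We need two more lemmas, proved in Appendices~\ref{app:triangle} and~\ref{app:match}.

\begin{lemma}\label{lm:triangle}
$\|T-\sum_jg_j\,v_j\otimes z_j\|^2=O(\cE)$.
\end{lemma}

\begin{lemma}\label{lm:match}
Let $X=\sum_{j=1}^kX_j$ and $X'=\sum_{j=1}^kX'_j$ be $0$-factorizations, written as sums of their rank-one terms. Then some permutation $\pi$ satisfies $\sum_j\|X_j-X'_{\pi(j)}\|^2\le17\|X-X'\|^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Feasibility follows from Lemma~\ref{lm:repair}, and every step has polynomial size. We bound the error.

The map $\Lambda$ is $\sqrt2$-Lipschitz. Indeed, for $x,y$ at angle $\alpha$, the inequality $1-\cos^2\alpha\le2(1-\cos\alpha)$ gives
\[
\|\Lambda(x)-\Lambda(y)\|^2=(\|x\|-\|y\|)^2+2\|x\|\|y\|(1-\cos^2\alpha)\le2\|x-y\|^2 .
\]
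Since the $z_j$ have disjoint supports, Lemma~\ref{lm:triangle} shows that $Y$ is within squared distance $O(\cE)$ of $\sum_jg_j\vect(v_jv_j^\T)\vect(z_j)^\T$. By \eqref{eq:g} and \eqref{eq:z}, it is also within squared distance $O(\cE)$ of
\[
Y^\circ=\sum_jg_j\vect(z_j)\vect(z_j)^\T .
\]
This is a $0$-factorization, so Fact~\ref{fact:ch} gives $\|\sum_j\hat Y_j-Y^\circ\|^2=O(\cE)$. By Lemma~\ref{lm:match} and \eqref{eq:z}, we can reorder the terms so that $\sum_j\|\hat Y_j-g_jv_j^{\otimes4}\|^2=O(\cE)$. Taking norms of slices does not increase distances, so
\begin{equation}\label{eq:x}
\sum_j\|x_j-g_jv_j\|^2=O(\cE).
\end{equation}

In particular, $\sum_j(h_j-g_j)^2=O(\cE)$ and $\sum_jh_j^2=O(1)$. The inequality $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\|$ gives $g_j^2\|b_j-a_j\|^2\le8\|x_j-g_jv_j\|^2$. It follows that $\sum_jh_j^2\|b_j-a_j\|^2=O(\cE)$. Lemma~\ref{lm:repair} now yields $\E\sum_jh_j^2\|\hat a_j-a_j\|^2=O(\cE)$. By \eqref{eq:g} we have $s_j^2\le8h_j^2+8(h_j-g_j)^2+\mu^2$. Arguing in the same way for $W$, we obtain
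\[
\E\sum_js_j^2\big(\|\hat a_j-a_j\|^2+\|\hat w_j-w_j\|^2\big)=O(\cE).
\]

Let $B_j=a_jw_j^\T$ and $\hat B_j=\hat a_j\hat w_j^\T$, so that $\|\hat B_j-B_j\|\le\|\hat a_j-a_j\|+\|\hat w_j-w_j\|$. For $i\ne j$, non-negativity gives
\[
\ip{\hat B_i-B_i,\hat B_j-B_j}\le\ip{\hat B_i,\hat B_j}+\ip{B_i,B_j}\le2\mu^2 .
\]
Therefore
\[
\E\Big\|\sum_js_j\hat B_j-M^*\Big\|^2\le\E\sum_js_j^2\|\hat B_j-B_j\|^2+2k\mu^2=O(\cE).
\]
The choice $\hat s_j=s_j$ thus has expected error $O(\cE)$, and least squares does at least as well.
\end{proof}

\begin{corollary}\label{cor:unique}
Let $\mu>0$, and let $M=\sum_js_ja_jw_j^\T=\sum_js'_ja'_j(w'_j)^\T$ be two $\mu$-factorizations in normal form. After reordering one of them,
\[
\sum_js_j^2\big(\|a_j-a'_j\|^2+\|w_j-w'_j\|^2\big)=O(k\mu^2+k^2\mu^3)\|M\|^2 .
\]
On the other hand, for infinitely many $k$ there is an example with $\mu=(1+o(1))k^{-2/3}$ in which the left side is $(4-o(1))\|M\|^2$ under every ordering.
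\end{corollary}

\begin{proof}
We may assume $\|M\|=1$ and $\eta\le1$. The vectors $x_j$ do not depend on the choice of optimum, so \eqref{eq:x} applies to both factorizations. After reordering, $\sum_j\|g_jv_j-g'_jv'_j\|^2=O(\eta)$. Now use $g_j\|v_j-v'_j\|\le2\|g_jv_j-g'_jv'_j\|$ and \eqref{eq:g}. The example is \eqref{eq:two}, where planes of opposite types have inner product at most $1/q$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lm:sound}}\label{app:sound}

We first replace $M$ by a partial isometry. Let $\Pi$ be the orthogonal projection onto the span of the $\chi_Y$ with $\rank Y=1$ and $Y_{22}\ne0$. It has rank $q^2(q-1)$. From the spectrum of $G$, we have $\Pi\preceq G$ and $\|G-\Pi\|^2=3q^2+q\le3k_0/q$. Put
\[
U=[\,E_1\Pi,\ \dots,\ E_N\Pi\,].
\]
Every function in the range of $\Pi$ sums to zero over $X_{22}$, and no clause block constrains $X_{22}$. So the ranges of the $E_x\Pi$ are mutually orthogonal. Hence $U$ is a partial isometry, with
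\begin{equation}\label{eq:U}
\|M-U\|^2\le3k/q,\qquad\|U\|^2\ge k(1-2/q).
\end{equation}

Fix $\kappa=(160\Delta)^{-2}$. For a vector $w$ indexed by the columns of $M$, let $w_x\in\R^{\mathcal X}$ be its part at $x$. For non-negative unit vectors $a,w$, let $o(a,w)$ be the squared norm of $aw^\T$ on the entries where $M$ is zero. Define the \emph{defect}
\[
\zeta(a,w)=1-a^\T Uw+o(a,w).
\]
A term with small defect is close to a plane.

\begin{lemma}\label{lm:term}
There is an absolute constant $\zeta_0>0$ such that the following holds for large $q$. If $\zeta=\zeta(a,w)\le\zeta_0$, then there are a variable $x$ and a plane $p$ with $\|w_x\|^2\ge1-50\zeta$ and $\|a-E_x\vp\|^2\le\kappa$.
\end{lemma}

\begin{proof}
Let $\Pi$ act on each part of $w$. Since $a^\T Uw\ge1-\zeta$, we have $\|a-Uw\|^2\le2\zeta$ and $\|\Pi w\|=\|Uw\|\ge1-\zeta$. In particular, $\|w-\Pi w\|^2\le2\zeta$. Every row belongs to at most two variables, so $[E_1,\dots,E_N]$ has operator norm at most $\sqrt2$. Thus $\tilde a=\sum_xE_xw_x$ satisfies $\|a-\tilde a\|\le4\sqrt\zeta$. It follows that $\tilde aw^\T$ has squared norm at most $25\zeta$ on the zero entries of $M$.

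Regard the squared entries of $w$ as a probability distribution on columns. Draw $(x,X)$ and $(x',X')$ independently from it, and draw a uniform row $\omega$ belonging to $x$ with label $X$. Since $\tilde a(\omega)^2\ge\sum_x(E_xw_x)(\omega)^2$, the entry of $M$ in row $\omega$ and column $(x',X')$ is zero with probability at most $25\zeta$.

Call the two columns \emph{compatible} if $x=x'$ and $\rank(X-X')\le1$. If they are incompatible, the entry is zero whenever $\omega$ is private, which has probability at least $1/2$. So they are incompatible with probability at most $\lambda^2:=50\zeta$. In particular, some variable carries mass at least $1-50\zeta$.

We claim that one plane at one variable carries mass at least $1-3\lambda$. Call a column \emph{typical} if it is incompatible with mass at most $\lambda$. The other columns have total mass at most $\lambda$. Fix a typical column. If no other typical column is compatible with it, then it has mass at least $1-2\lambda$ by itself, and the claim holds.

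Otherwise take two distinct compatible typical columns. Translation and multiplication by invertible matrices on either side preserve planes and compatibility, so assume their labels are $0$ and $e_1e_1^\T$. All but $2\lambda$ of the mass is on matrices $Z$ compatible with both. These satisfy $Z_{22}=0$ and $Z_{12}Z_{21}=0$, so they lie in the union of the planes $\{Z_{12}=Z_{22}=0\}$ and $\{Z_{21}=Z_{22}=0\}$. A matrix lying only in the first plane is incompatible with one lying only in the second. So one of these two sets has mass at most $\lambda$, which proves the claim.

Let $p$ be this plane and $x$ its variable. For small $\zeta_0$, this is the variable of mass at least $1-50\zeta$. Let $w'$ be the restriction of $w_x$ to $p$. On $p\times p$, the matrix $G$ equals $\vp\vp^\T+I/q$. Therefore
\[
\ip{w_x,\vp}^2+1/q\ge(w')^\T Gw'\ge\|\Pi w'\|^2\ge\big(1-\zeta-\sqrt{3\lambda}\big)^2 .
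\]
So $w$ is within squared distance $O(\zeta^{1/4}+1/q)$ of the vector that equals $\vp$ at $x$ and is zero elsewhere. Applying $[E_1,\dots,E_N]$ and using $\|a-\tilde a\|\le4\sqrt\zeta$ gives $\|a-E_x\vp\|^2=O(\zeta^{1/4}+1/q)$. This is at most $\kappa$ for small $\zeta_0$ and large $q$.
\end{proof}

Now let $(A,W)$ be as in Lemma~\ref{lm:sound}, with normal form $\sum_js_ja_jw_j^\T$. Say that a plane $p$ is \emph{present at $x$} if $\|a_j-E_x\vp\|^2\le\kappa$ for some $j$, and call $j$ a \emph{witness}. Incoherence implies that each pair $(x,p)$ has at most one witness.

Distinct pairs have distinct witnesses, because their vectors have inner product at most $1/2$. At the same variable, the inner product is at most $1/q$. At different variables, half of the squared norm of each vector lies on private rows.

The next lemma is where the angle constraint is used quantitatively.

\begin{lemma}\label{lm:conflict}
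Let $\mathcal P$ be a family of at least $q/40$ pairwise disjoint planes present at $x$, and let $\mathcal P'$ be such a family at $x'$. Suppose that $x\ne x'$ or $\mathcal P\cap\mathcal P'=\emptyset$. Then $\ip{E_x\vp,E_{x'}\vp'}<1/(\Delta q)$ for some $p\in\mathcal P$ and $p'\in\mathcal P'$.
\end{lemma}

\begin{proof}
Suppose not. Let $F=\sum_{p\in\mathcal P}E_x\vp$. For each $p\in\mathcal P$, restrict its witness vector to the support of $E_x\vp$, and let $\bar F$ be the sum of these restrictions. The supports are disjoint, so $\|F\|^2,\|\bar F\|^2\le|\mathcal P|$ and $\|F-\bar F\|^2\le\kappa|\mathcal P|$. Define $F'$ and $\bar F'$ in the same way. Then
\[
\ip{\bar F,\bar F'}\ge\frac{|\mathcal P||\mathcal P'|}{\Delta q}-2\sqrt{\kappa|\mathcal P||\mathcal P'|}\ge\frac{|\mathcal P||\mathcal P'|}{2\Delta q}.
\]
Restricting non-negative vectors only decreases their inner product. So two distinct witnesses have inner product at least $1/(2\Delta q)$, which contradicts incoherence.
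\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:sound}]
Let $\sigma(x)$ be a type with the most planes present at $x$. This assignment is computable in polynomial time. We analyze it in three parts.

\paragraph{Most variables have many planes.}
By \eqref{eq:U}, $\|U-AW\|^2\le8\varepsilon k$. Let $u_j=a_j^\T Uw_j\le1$, and let $\Gamma\ge0$ be the sum of the inner products between distinct terms of $AW$, over ordered pairs. Expanding the square and using \eqref{eq:U} again gives
\[
\sum_{j=1}^k\big((s_j-1)^2+2s_j(1-u_j)\big)+\Gamma=\|U-AW\|^2+k-\|U\|^2\le10\varepsilon k .
\]
The error on the zero entries of $M$ gives $\sum_js_j^2\,o(a_j,w_j)\le\varepsilon k$. Hence the defects $\zeta_j$ of the terms with $s_j\in[1/2,2]$ sum to $O(\varepsilon k)$.

Call $j$ \emph{good} if $s_j\in[1/2,2]$ and $\zeta_j\le\zeta_0$. Outside $[1/2,2]$ we have $s_j^2\le4(s_j-1)^2$. So the terms that are not good satisfy $\sum s_j^2=O(\varepsilon k)$.

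Delete the terms that are not good. Restrict each good term to the columns of the variable given by Lemma~\ref{lm:term}, and call the resulting matrix $M'$. The removed pieces are non-negative and dominated by the original terms, so their cross terms sum to at most $\Gamma$. Thus
\[
\|AW-M'\|^2\le\sum_{j\text{ not good}}s_j^2+200\sum_{j\text{ good}}\zeta_j+\Gamma=O(\varepsilon k),
\]
and so $\|U-M'\|^2=O(\varepsilon k)$.

Let $n_x$ be the number of planes present at $x$. The part of $M'$ in the columns of $x$ has rank at most $n_x$. The corresponding part of $U$ has $q^2(q-1)\ge0.97k_0$ singular values equal to $1$. By the Eckart--Young theorem, each variable with $n_x<0.95k_0$ contributes at least $0.02k_0$ to $\|U-M'\|^2$. So all but $O(\varepsilon N)$ variables have $n_x\ge0.95k_0$. Call these variables \emph{full}.

\paragraph{The two types do not mix.}
Suppose that at least $k_0/10$ planes of each type are present at $x$. Call a direction \emph{rich} for a type if at least $q^2/20$ of its planes of that type are present. For each type, at least a $1/20$ fraction of the directions are rich.

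Choose directions $u,v$ and an element $\lambda\in\F_q$ independently and uniformly. The set $\{X:u^\T Xv=\lambda\}$ is partitioned by $q$ planes of type $1$ and direction $v$. It is also partitioned by $q$ planes of type $0$ and direction $u$. Each plane of the first family meets each plane of the second in $q$ elements, so their vectors have inner product $1/q$.

Condition on a direction $v$ that is rich for type $1$. The first family corresponds to the uniformly random line $\{y:u^\T y=\lambda\}$ in $\F_q^2$. This line contains a given point with probability $1/q$, and two given points with probability less than $1/q^2$. So the number of present planes in the family has mean at least $q/20$ and variance at most $q$. By Chebyshev's inequality, it is below $q/40$ with probability at most $1600/q$. The same holds for the second family when $u$ is rich for type $0$.

Both families therefore contain at least $q/40$ present planes with probability at least $1/400-3200/q>0$. This contradicts Lemma~\ref{lm:conflict}. Consequently, every full variable $x$ has at least $0.85k_0$ present planes of type $\sigma(x)$.

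\paragraph{Clauses between full variables are satisfied.}
Suppose a clause forbids $(x,x')=(b,b')$, where $x,x'$ are full, $\sigma(x)=b$ and $\sigma(x')=b'$. Group the planes of each type by their direction $v$ and by the first coordinate $\lambda$ of their defining vector $y$. Each group consists of $q$ disjoint planes. By averaging, for some $(v,\lambda)$, the type-$b$ group at $x$ and the type-$b'$ group at $x'$ contain at least $1.7q$ present planes in total. So each contains at least $0.7q$.

Let $p$ and $p'$ be planes from these two groups. The map $\tau_b$ sends $p$ onto the line $\{\xi:\xi^\T v=\lambda\}$, with $q$ preimages for each point. The map $\tau_{b'}$ does the same for $p'$. So the block of the clause has $q^3$ rows in $p\times p'$, and
\[
\ip{E_x\vp,E_{x'}\vp'}\ge\frac{q^3}{\Delta q^4}=\frac1{\Delta q}.
\]
This again contradicts Lemma~\ref{lm:conflict}.

Every violated clause thus contains one of the $O(\varepsilon N)$ variables that are not full, and each variable is in at most $D$ clauses.
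\end{proof}

\section{Proof of Lemma~\ref{lm:repair}}\label{app:repair}

\begin{proof}
Let $\psi(u)=u^2$ for $|u|\le1$ and $\psi(u)=2|u|-1$ otherwise. This is the Huber function. It is convex and satisfies $\min\{u^2,|u|\}\le\psi(u)\le\min\{u^2,2|u|\}$. Introduce a real variable $\xi_{jr}$ for each $r$ in the support of $b_j$, and put
\[
\phi_j=\sum_rb_j(r)^2\,\psi(\xi_{jr}-1)+\Big|1-\sum_rb_j(r)^2\xi_{jr}\Big| .
\]
We solve the convex program
\[
\text{minimize }\sum_jh_j^2\phi_j\quad\text{subject to}\quad\sum_rb_i(r)b_j(r)(\xi_{ir}+\xi_{jr})_+\le2\mu\quad(i\ne j).
\]

To bound its value, let $y_{jr}=a_j(r)/b_j(r)-1$ and $\xi_{jr}=1+2y_{jr}-y_{jr}^2$. The identity
\[
2(1+y)(1+y')-(1+2y-y^2)-(1+2y'-y'^2)=(y+y')^2
\]
shows that the left side of each constraint is at most $2\ip{a_i,a_j}$. So this point is feasible. We have $\psi(2y-y^2)\le9y^2$ and $\sum_rb_j(r)^2y_{jr}^2\le\|a_j-b_j\|^2$. Also
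\[
0\le1-\sum_rb_j(r)^2\xi_{jr}=2-2\ip{a_j,b_j}+\sum_rb_j(r)^2y_{jr}^2\le3\|a_j-b_j\|^2 .
\]
Hence the optimum is at most $12\sum_jh_j^2\|a_j-b_j\|^2$.

From an optimal solution, define $c_j(r)=b_j(r)\sqrt{(\xi_{jr})_+}$, with $c_j=0$ off the support of $b_j$. The AM--GM inequality gives $\ip{c_i,c_j}\le\mu$. Since $(\sqrt{\xi_+}-1)^2\le\psi(\xi-1)$, we also have
\[
\|c_j-b_j\|^2\le\phi_j,\qquad1-\|c_j\|^2\le\phi_j .
\]
If $\|c_j\|>1$, scale it down to unit length, which preserves these inequalities. If $\|c_j\|^2<1/2$, discard $j$ and set $\hat a_j=0$. In that case $\|\hat a_j-b_j\|^2=1\le2\phi_j$.

It remains to lengthen the other vectors without increasing their inner products. Each remaining $j$ independently picks a coordinate $r_j$, with $\Pr[r_j=r]=c_j(r)^2/\|c_j\|^2$. If $r_j=r_i$ for some $i\ne j$, set $\hat a_j=0$. Since $\sum_rc_i(r)^2c_j(r)^2\le\mu^2$, this has probability at most $4k\mu^2$.

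Otherwise, obtain $c'_j$ from $c_j$ by zeroing the coordinates $r_i$ for all $i\ne j$. The squared norm $\ell_j$ of $c_j$ on these coordinates has expectation at most $2k\mu^2$. Obtain $\hat a_j$ from $c'_j$ by increasing coordinate $r_j$ until the norm is $1$. Then
\[
\|\hat a_j-c'_j\|^2\le1-\|c'_j\|^2\le\phi_j+\ell_j .
\]
Altogether $\E\|\hat a_j-b_j\|^2=O(\phi_j+k\mu^2)$. Every other output vector vanishes at $r_j$, so $\ip{\hat a_i,\hat a_j}\le\ip{c_i,c_j}\le\mu$ for all non-zero outputs.
\end{proof}

\section{Proof of Lemma~\ref{lm:triangle}}\label{app:triangle}

\begin{proof}
In this proof we drop the zero terms of $M^*$. For the analysis only, we pad all vectors and matrices with zeros so that $m,n\ge k$.

\paragraph{Orthonormal approximations.}
Let $A$ have columns $a_j$, and let $\tilde A$, with orthonormal columns $\tilde a_j$, be its polar factor. Put $K=A^\T A-I$ and
\[
F=(A-\tilde A)^\T(A-\tilde A)=\big((I+K)^{1/2}-I\big)^2 .
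\]
For $x\ge0$ and $2\le p\le6$, considering $x\le4$ and $x\ge4$ separately shows that
\[
|\sqrt x-1|^p\le(x-1)^2(x+1)=2(x-1)^2+(x-1)^3 .
\]
The entries of $K$ lie in $[0,\mu]$, so
\begin{equation}\label{eq:F}
(F^{p/2})_{jj}\le(2K^2+K^3)_{jj}\le2\eta\qquad(2\le p\le6).
\end{equation}
Define $\tilde w_j$ from the $w_j$ in the same way. The vectors $\tilde v_j=(\tilde a_j,\tilde w_j)/\sqrt2$ are orthonormal.

For an index set $J$, let $Q_J$ have columns $v_j-\tilde v_j$ for $j\in J$. Then $Q_J^\T Q_J$ is the average of the $J\times J$ submatrices of $F$ and of its analogue for $W$. The trace of a convex function is convex on symmetric matrices, and Jensen's inequality gives $\tr(F_{JJ})^{p/2}\le\sum_{j\in J}(F^{p/2})_{jj}$. So \eqref{eq:F} yields
\begin{equation}\label{eq:Q}
\|Q_J\|_{S_p}^p\le2\eta|J|\qquad(2\le p\le6).
\end{equation}

Let $\tilde M=\sum_js_j\tilde a_j\tilde w_j^\T$. Using $s_is_j\le(s_i^2+s_j^2)/2$, and then Cauchy--Schwarz with \eqref{eq:F} for $p=2,4$, we get
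\[
\Big\|\sum_js_j(a_j-\tilde a_j)w_j^\T\Big\|^2\le\sum_is_i^2\Big(F_{ii}+\mu\sum_j|F_{ij}|\Big)\le2\eta+\mu\sqrt{2k\eta}\le4\eta .
\]
Also $\|\sum_js_j\tilde a_j(w_j-\tilde w_j)^\T\|^2\le2\eta$. Thus $\|M^*-\tilde M\|^2=O(\eta)$. If $\tilde H$ is formed from $\tilde M$ as $H$ is from $M$, then $\|H-\tilde H\|^2=O(\cE)$.

\paragraph{Summing over scales.}
For all real $x,y$,
\[
\sum_tt^2\big(f(x/t)-f(y/t)\big)^2\le22(x-y)^2 .
\]
To see this, we may assume $x>y\ge0$, in which case only scales $t\in(y,2x)$ contribute. If $y\ge x/2$, there are at most two of them, and each contributes at most $4(x-y)^2$. Otherwise the sum is at most $\frac43(2x)^2\le22(x-y)^2$. Expanding in eigenbases of $H$ and $\tilde H$ gives
\[
\sum_tt^2\|f(H/t)-f(\tilde H/t)\|^2\le22\|H-\tilde H\|^2 .
\]
Let $J_t=\{j:s_j>t/2\}$, so that $\sum_tt^2|J_t|\le6$. Defining $e_t=\|f(H/t)-f(\tilde H/t)\|^2+\eta|J_t|$, we conclude that
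\begin{equation}\label{eq:et}
\sum_tt^2e_t=O(\cE).
\end{equation}

\paragraph{The matrices at one scale.}
Fix $t$, and write $P=P_t$, $J=J_t$ and $f_j=f(s_j/t)$. Sums over $j$ now range over $J$. Let $S=\sum_jf_j^3$, and for $\ell=1,2$ put
\[
P^*_\ell=\sum_jf_j^\ell v_jv_j^\T,\qquad\tilde P_\ell=\sum_jf_j^\ell\tilde v_j\tilde v_j^\T,\qquad Z_\ell=\sum_jf_j^\ell z_j .
\]
Then $\tilde P_1=f(\tilde H/t)$, $\tilde P_2=\tilde P_1^2$ and $\tr\tilde P_1^3=S$.

Expanding $v_j=\tilde v_j+(v_j-\tilde v_j)$ gives $\|P^*_\ell-\tilde P_\ell\|_{S_p}\le2\|Q_J\|_{S_p}+\|Q_J\|_{S_{2p}}^2$ for $p=2,3$. Moreover, $0\le Z_\ell\le P^*_\ell$ entrywise. By \eqref{eq:Q} and \eqref{eq:z}, respectively,
\begin{equation}\label{eq:close}
\Psi(P^*_\ell-\tilde P_\ell)=O(\eta|J|),\qquad\|P^*_\ell-Z_\ell\|^2\le\|P^*_\ell\|^2-\|Z_\ell\|^2\le2\eta|J| .
\end{equation}
Both $f(H/t)$ and $\tilde P_1$ have spectrum in $[0,1]$, so $\Psi(f(H/t)-\tilde P_1)\le2e_t$. The matrix $P^*_1$ is feasible in Step~1, and $\Psi(X+X')\le4\Psi(X)+4\Psi(X')$. Optimality of $P$ therefore gives
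\begin{equation}\label{eq:P}
\Psi(P-\tilde P_1)+\|P-P^*_1\|^2+\|P-Z_1\|^2=O(e_t).
\end{equation}

\paragraph{The triangles at one scale.}
Let
\[
\Theta_j(r,r',r'')=\sqrt{z_j(r,r')z_j(r',r'')z_j(r'',r)},\qquad T_t^\circ=\sum_jf_j^{3/2}\Theta_j .
\]
The tensor $\Theta_j$ equals $v_j^{\otimes3}$ on triples whose three pairs are all assigned to $j$, and is zero elsewhere. So the $\Theta_j$ have disjoint supports, and $\|T_t^\circ\|^2\le S$. We show that $\|T_t-T_t^\circ\|^2=O(e_t)$.

First, expand the cube around $\tilde P_1$, whose operator norm is at most $1$. By \eqref{eq:P},
\begin{equation}\label{eq:norm}
\|T_t\|^2=\tr P^3=S+3\ip{P-\tilde P_1,\tilde P_2}+O(e_t)=3\ip{P,\tilde P_2}-2S+O(e_t).
\end{equation}

Next we bound $\ip{T_t,T_t^\circ}$ from below. Define $\rho_j=P/z_j$ entrywise on the support of $z_j$, and $\rho_j=0$ elsewhere. Draw $r,r',r''$ independently, with probabilities given by the squared entries of $v_j$. Then
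\[
\ip{T_t,\Theta_j}=\E\sqrt{\rho_j(r,r')\rho_j(r',r'')\rho_j(r'',r)},\qquad\E\,\rho_j(r,r')=\ip{P,z_j}.
\]
Since the $z_j$ have disjoint supports, \eqref{eq:z} and \eqref{eq:P} give
\[
\sum_j\E\big(\rho_j(r,r')-f_j\big)^2\le\|P-Z_1\|^2+\eta|J|=O(e_t).
\]
There is an absolute constant $C_1$ such that, for all $y_1,y_2,y_3\ge0$,
\[
\sqrt{y_1y_2y_3}\ge1+\tfrac12\sum_i(y_i-1)-C_1\sum_i(y_i-1)^2 .
\]
This is Taylor's theorem when $\sum_i(y_i-1)^2\le1/4$, and otherwise the right side is negative for large $C_1$. Apply it to the three values of $\rho_j/f_j$, multiply by $f_j^3$, take expectations and sum over $j$. Since $f_j\le1$, we get
\begin{equation}\label{eq:ip}
\ip{T_t,T_t^\circ}\ge S+\tfrac32\big(\ip{P,Z_2}-S\big)-O(e_t).
\end{equation}

Combining \eqref{eq:norm}, \eqref{eq:ip} and $\|T_t^\circ\|^2\le S$ gives
\[
\|T_t-T_t^\circ\|^2\le3\ip{P,\tilde P_2-Z_2}+O(e_t).
\]
By \eqref{eq:close}, \eqref{eq:P} and Cauchy--Schwarz,
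\[
\ip{P,\tilde P_2-Z_2}=\ip{\tilde P_1,\tilde P_2-P^*_2}+\ip{P^*_1,P^*_2-Z_2}+O(e_t).
\]
The first term is at most
\[
\sum_jf_j^3\big(1-\ip{\tilde v_j,v_j}^2\big)\le\sum_j\|v_j-\tilde v_j\|^2\le2\eta|J| .
\]
The second is also at most $2\eta|J|$, because \eqref{eq:z} gives $\ip{P^*_1,P^*_2}\le S+\eta|J|$ and $\ip{P^*_1,Z_2}\ge S-\eta|J|$. Hence $\|T_t-T_t^\circ\|^2=O(e_t)$.

\paragraph{Combining the scales.}
The $\Theta_j$ have disjoint supports and do not depend on $t$. So the entrywise square root of $\sum_tt^2(T_t^\circ)^2$ is $\sum_jg_j\Theta_j$, where $j$ again ranges over all terms. The triangle inequality in each entry, together with \eqref{eq:et}, gives
\[
\Big\|T-\sum_jg_j\Theta_j\Big\|^2\le\sum_tt^2\|T_t-T_t^\circ\|^2=O(\cE).
\]
Finally, $\Theta_j$ differs from $v_j\otimes z_j$ only on triples where $(r,r')$ or $(r'',r)$ is not assigned to $j$. So $\|\Theta_j-v_j\otimes z_j\|^2\le2\eta$ by \eqref{eq:z}. These differences have disjoint supports, and $\sum_jg_j^2\le6$, which completes the proof.
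\end{proof}

\section{Proof of Lemma~\ref{lm:match}}\label{app:match}

\begin{proof}
Let $\delta=\|X-X'\|^2$. Call the intersection of the supports of $X_j$ and $X'_i$ a \emph{cell}. The cells are pairwise disjoint.

Fix a non-zero $X_j$. Its squared entries, once normalized, form a product distribution on positions. Let $\alpha_i$ and $\beta_i$ be the probabilities that the row and the column, respectively, lie in those of $X'_i$. By orthogonality, $\sum_i\alpha_i\le1$ and $\sum_i\beta_i\le1$. Let $X_j$ \emph{choose} a cell of largest probability $p=\max_i\alpha_i\beta_i$. Then
\[
\sum_i\alpha_i\beta_i\le\sqrt p\sum_i\sqrt{\alpha_i\beta_i}\le\sqrt p\le\frac{1+p}2 .
\]
Thus $1-p\le2(1-\sum_i\alpha_i\beta_i)$. The squared norm of $X$ off the support of $X'$ is at most $\delta$. So $X$ has squared norm at most $2\delta$ outside the cells that its terms choose. Let the terms of $X'$ choose cells in the same way, with the same bound.

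By the triangle inequality, each of $X,X'$ has squared norm at most $(1+\sqrt2)^2\delta\le6\delta$ outside the cells chosen by the other. So each has squared norm at most $8\delta$ outside the cells chosen by both. Those cells form a partial matching between the terms, which we extend to a permutation $\pi$.

The matched cells contribute at most $\delta$ to $\sum_j\|X_j-X'_{\pi(j)}\|^2$. The remaining entries contribute at most $16\delta$, because $(a-b)^2\le a^2+b^2$ for $a,b\ge0$.
\end{proof}

\end{document}
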